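# Stable Nonlinear ISA from $nd+1$ Auxiliary Values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how few values of an auxiliary variable are needed for nonlinear Independent Subspace Analysis (ISA) to be stable. The separation theorem of Setlur, Póczos and Black recovers $n$ sources of dimension $d$ from $2nd+1$ values, provided a smooth invertible encoder solves a contrastive problem exactly. We prove a separation theorem that uses $nd+1$ values, tolerates errors, and allows arbitrary measurable mixing functions and encoders. It applies to multivariate sources with bounded, strongly convex ranges, under two explicit conditions on the energies. The worst-case recovery error is linear in a loss that measures the contrastive fit and the failure of the features to have a product range. Both the number of values and this rate are optimal. For the expected contrastive loss with an independence penalty, loss $\varepsilon$ gives mean squared error $O(\varepsilon^{1/(n+1)})$, with an exponent that does not depend on $d$.

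## 1. Introduction

A frame of speech depends on several multivariate factors, such as the speaker and the phonetic content. Independence alone cannot separate such factors after nonlinear mixing [2]. Hyvärinen, Sasaki and Turner [3] showed that $n$ scalar sources become identifiable when an auxiliary variable modulates them through $2n+1$ sufficiently different values. Setlur, Póczos and Black [1] extended this to sources of dimension $d$, with $2nd+1$ values. Their auxiliary variable indexes time segments, so its values are scarce. Moreover, a trained encoder is neither exactly optimal nor known to be invertible.

Other work addresses these difficulties separately. Fewer environments suffice when the targets of interventions are known [6], or when the mixing is triangular [7]. Exponential families are identifiable up to a linear map when the number of values exceeds the number of sufficient statistics [4]. Those results concern exact solutions. Lyu and Fu [8] treat approximate solutions, using $2n+1$ values, an invertible encoder and a bound on fourth derivatives. The finite-sample analysis in [9] assumes smooth mixing, and the robustness theory in [10] assumes nearly isometric mixing.

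We prove stability with $nd+1$ values, uniformly over all measurable mixing functions and encoders. With one value fewer, even exact identification fails. We know of no earlier stability guarantee at this count. Our assumptions involve two derivatives of the energies and can be checked on a given model. They do not follow from those of [1], whose theorem also covers unbounded sources and strongly nonlinear modulation.

We require the features to have approximately a product range. This criterion comes from bounded component analysis [11] and from work on factorized supports [12, 13]. It is known to identify latent variables under polynomial mixing [14]. Allowing dependent sources with independent modulation follows [5].

Our proof turns the learning problem into a question about approximate Minkowski sums. It adapts three classical tools: the regularity of summands of a smooth convex body, the first variation of volume [15], and the Codazzi identities for submanifolds with parallel tangent spaces [16]. The new ingredient is a rigidity estimate on the set where all sources reach the boundaries of their ranges. We first prove the theorem, then relate it to training objectives, and finally test its hypotheses.

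## 2. Theory

We observe $x=f(s)$ together with $u\in\{u_0,\dots,u_D\}$. Here $s=(s_1,\dots,s_n)\in S=S_1\times\dots\times S_n$, with $n\ge2$, $S_i\subset\mathbb R^{d_i}$, $d_i\ge2$ and $D=\sum_i d_i$. The setting of [1] has $D=nd$. We write $|v|_\wedge=\min(1,|v|)$. Norms of linear and bilinear maps are operator norms.

**Model.** Each $S_i$ is a compact convex body with smooth boundary and outer unit normal $\nu_i$, and
$$\nu_i(\sigma)\cdot(\sigma-z)\ge\tfrac12|\sigma-z|^2\qquad(\sigma\in\partial S_i,\ z\in S_i).\tag{1}$$
The unit ball satisfies (1). So does every smooth, positively curved convex body after rescaling.

The log-likelihood ratios are additive:
$$R(s):=\Big(\log\frac{p(s|u_l)}{p(s|u_0)}\Big)_{l=1}^{D}=\sum_{i=1}^nR_i(s_i),\tag{2}$$
with $R_i$ smooth near $S_i$. In the energy based model of [1], the $l$th entry of $R_i$ is $\phi_i(s_i)^T(\eta_i(u_l)-\eta_i(u_0))$ plus a constant. Equation (2) does not require the sources to be independent under $u_0$. For $I\subset[n]$, put $s_I=(s_i)_{i\in I}$ and $R_I=\sum_{i\in I}R_i$.

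**Features and Losses.** The learner uses features $y_j=h_j(x)$, $j=1,\dots,K$, with values in any standard Borel spaces. Its regression function is
$$r(x,u)=\sum_{j=1}^K\psi_j(h_j(x),u)+b(x).$$
The choice $K=n$, $b=0$ is that of [1]. Viewing $y_j$ as a function of $s$, define the scores
$$t_j(s)=\big(\psi_j(y_j,u_l)-\psi_j(y_j,u_0)\big)_{l=1}^D,\qquad t=\sum_jt_j,\qquad t_{-j}=t-t_j.$$
An exact solution of the contrastive problem has $t=R$. The *uniform loss* is
$$\delta=\sup_s|t(s)-R(s)|+\max_j\,\sup_{s,s'}\,\inf_{s''}|t_j(s)+t_{-j}(s')-t(s'')|.$$
We call the second term the *swap term*. It vanishes if the range of $y=(y_1,\dots,y_K)$ is the product of the ranges of the $y_j$. The *mean loss* is
$$\varepsilon=\mathbb E|t(s)-R(s)|_\wedge^2+\sum_j\mathrm{MI}(y_j;y_{-j}),$$
where the expectation and the mutual informations are taken under $u_0$.

**Definition of Identifiability.** As in [1], the features identify the sources if $h_j(f(s))=g_j(s_{\pi_j})$ for a permutation $\pi$ and injective maps $g_j$. For approximate solutions we ask that each source can be decoded from a single feature, with an error controlled by the loss.

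**Theorem 1.** *Assume the model (1), (2) and the following.*

1. ***Modulation Assumption:*** *For some invertible matrix $W$, everywhere on $S$,*
$$\|W\nabla R-\mathrm{Id}\|\le\tfrac14,\qquad\|W\nabla^2R\|\le\tfrac1{2\sqrt n}.$$
2. ***Curvature Assumption:*** *For every $i$, every $\sigma\in\partial S_i$ and every $z\ne0$ tangent to $\partial S_i$ at $\sigma$,*
$$\nabla^2R_i(\sigma)[z,z]\notin\operatorname{range}\nabla R_i(\sigma).$$

*Then there is a constant $C$, depending only on $K$ and the source model, with the following properties for all measurable $f,h_j,\psi_j$.*

*(a) There are a partition $I_1,\dots,I_K$ of $[n]$, possibly with empty parts, decoders $\hat s_j$ and vectors $c_j$ such that*
$$e_j(s):=|\hat s_j(y_j)-s_{I_j}|+|t_j(s)-R_{I_j}(s_{I_j})-c_j|_\wedge\le C\delta$$
*for all $j$ and all $s\in S$.*

*(b) If $p(\cdot|u_0)$ is bounded below by a positive constant on $S$, these objects can instead be chosen so that $\mathbb E\,e_j(s)^2\le C\varepsilon^{1/(n+1)}$ for all $j$.*

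*(c) If $t=R$, the range of $y$ is a product, $K=n$ and no feature is constant, then the features identify the sources.*

The separability assumption of [1] requires $2nd$ first and second derivative vectors, taken from all the sources, to be linearly independent. The Curvature Assumption requires independence of only $d+1$ vectors, taken from one source at a time.

*Proof.* Replacing $R,t_j$ by $WR,Wt_j$, we may assume $W=\mathrm{Id}$. Then $R-\mathrm{id}$ is $\frac14$-Lipschitz, $R$ is bi-Lipschitz, and $\|\nabla R^{-1}\|\le\frac43$.

Throughout, $J=[n]\setminus I$. Put
$$M=R(S),\qquad M_I=R_I(S_I),\qquad E_I=\operatorname{range}\nabla R_I,\qquad\rho(v,A)=\min(1,\operatorname{dist}(v,A)),$$
with $M_\emptyset=E_\emptyset=\{0\}$. The *corner set* is $\Sigma=\prod_i\partial S_i$, and $\Sigma_I=\prod_{i\in I}\partial S_i$. On these sets, "uniform" refers to normalized surface measure. Each $\partial S_i$ is connected because $d_i\ge2$.

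When $s_k\in\partial S_k$, regard $\nu_k(s_k)$ as a vector in the $k$th block of $\mathbb R^D$, and set $N_k(s)=\nabla R(s)^{-T}\nu_k(s_k)$. The vectors $N_1,\dots,N_n$ span the normal space of $R(\Sigma)$.

We need three elementary inequalities. First, for $\sigma\in\Sigma$,
$$N_k(\sigma)\cdot v\le C\big(\operatorname{dist}(R(\sigma)+v,M)+|v|^2\big).\tag{3}$$
Indeed, a point $R(s)\in M$ nearest to $R(\sigma)+v$ has $|s-\sigma|\le C|v|$. Also $N_k(\sigma)\cdot(R(s)-R(\sigma))=\nu_k\cdot(s_k-\sigma_k)+O(|s-\sigma|^2)$, and the first term is nonpositive.

Second, $\xi=\sum_kN_k$ has norm at most $\frac43\sqrt n$. Taylor's formula and (1) give
$$\xi(\sigma)\cdot(R(\sigma)-R(s))\ge\big(\tfrac12-\tfrac13\big)|\sigma-s|^2\qquad(\sigma\in\Sigma,\ s\in S).\tag{4}$$

Third, let $R_I(z)$ be a point of $M_I$ nearest to $\alpha$. Since $R$ is bi-Lipschitz and $S$ is bounded, for every $\beta\in\mathbb R^D$ and $s\in S$,
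$$|z-s_I|+|\alpha-R_I(s_I)|_\wedge\le C\big(\rho(\alpha,M_I)+\rho(\beta,M_J)+|\alpha+\beta-R(s)|_\wedge\big).\tag{5}$$

The first lemma shows that the boundary values of one group of sources confine the score of the other group.

**Lemma 1.**

*(i) For $\tau$ uniform on $\Sigma_J$ and every $\alpha\in\mathbb R^D$, we have $\rho(\alpha,M_I)\le C\,\mathbb E\rho(\alpha+R_J(\tau),M)$.*

*(ii) If $z\in S_I$ and $N_k(z,\tau)\cdot v\le0$ for all $\tau\in\Sigma_J$ and $k\in J$, then $v\in E_I(z)$.*

*(iii) For each $i$, $\bigcap_{\sigma\in\partial S_i}E_i(\sigma)=\{0\}$.*

*Proof.* Parts (i) and (ii) are trivial when $J=\emptyset$. Otherwise, for a vector $w=(w_k)_{k\in J}$, choose $\tau(w)\in\Sigma_J$ with $w_k=|w_k|\,\nu_k(\tau_k(w))$. We will use the implication
$$w\cdot w'\le\tfrac14|w||w'|\quad\Longrightarrow\quad|(a,w-w')|\ge\tfrac12\big(|a|+|w|+|w'|\big),\tag{6}$$
which follows from $|w-w'|^2\ge\frac34(|w|^2+|w'|^2)$.

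(i) Let $V(w)$ be the set of $\tau'\in\Sigma_J$ with $|\nu_k(\tau_k')-\nu_k(\tau_k(w))|\le\frac14$ for all $k\in J$. Its probability is at least some $p_*>0$ independent of $w$. Let $m$ be the expectation in (i). We may assume $m<p_*$.

Choose $\tau$ at which the integrand is at most $m$. There is $(z,\tau+w)\in S$ with
$$\alpha=R_I(z)+R_J(\tau+w)-R_J(\tau)+O(m).$$
Next choose $\tau'\in V(w)$ at which the integrand is at most $m/p_*$. This gives the same formula with $z',\tau',w'$.

Convexity gives $\nu_k(\tau_k')\cdot w_k'\le0$, so $w\cdot w'\le\frac14|w||w'|$. Subtracting the two formulas gives
$$|(z-z',w-w')|\le\tfrac14\big(|z-z'|+|w|+|w'|\big)+Cm.$$
By (6), $|w|\le Cm$. Hence $|\alpha-R_I(z)|\le Cm$.

(ii) Fix $\tau$ and write $v=\nabla R(z,\tau)(a,w)$. Also write $v=\nabla R(z,\tau(w))(a',w')$. The hypothesis at $\tau(w)$ gives $w\cdot w'\le0$. Subtraction gives $|(a-a',w-w')|\le\frac14(|a-a'|+|w|+|w'|)$. By (6), $w=0$.

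(iii) Suppose $0\ne v=\nabla R_i(\sigma)X(\sigma)$ on $\partial S_i$. Then $X$ is smooth and nonzero. The $i$th block of $v$ satisfies $|v_i-X|\le|X|/4$, so $v_i\cdot X>0$. Thus $\nu_i\cdot X$ has opposite signs at the points where $\nu_i=\pm v_i/|v_i|$.

By connectedness, $X$ is tangent to $\partial S_i$ somewhere. Differentiating along $X$ there gives $\nabla^2R_i[X,X]\in E_i$, contrary to the Curvature Assumption. ∎

Let $T_i(\sigma_i)$ be the tangent space of $R_i(\partial S_i)$ at $R_i(\sigma_i)$.

**Lemma 2.** *Let $a\in L^\infty(\Sigma;\mathbb R^D)$ satisfy $N_k\cdot\mathrm da=0$ for all $k$, in the sense of distributions. Then $a(\sigma)=\sum_ia_i(\sigma_i)$ almost everywhere, and $\mathrm da_i$ takes values in $T_i$.*

*Proof.* The hypothesis says that $\mathrm da=\nabla R\circ\Lambda$, where $\Lambda$ is a distribution with values in the endomorphisms of $T\Sigma$. Differentiating $\nabla R^TN_k=\nu_k$ gives, for tangent vectors $z,w$,
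$$H_k(z,w):=\partial_zN_k\cdot\nabla R\,w=\mathrm d\nu_k(z_k)\cdot w_k-N_k\cdot\nabla^2R[z,w].$$
This form is symmetric and block diagonal, with blocks $H_k^i$.

Its last term has norm at most $\gamma=2/(3\sqrt n)<\frac12$. By (1), $\mathrm d\nu_k\ge\mathrm{Id}$. Hence $H_k^k\ge(1-\gamma)\mathrm{Id}$, while $\|H_k^i\|\le\gamma$ for $i\ne k$.

The exterior derivative of $N_k\cdot\mathrm da=0$ is the identity $H_k\Lambda=\Lambda^TH_k$. For $i\ne j$, take its $(i,j)$ block with $k=i$ and with $k=j$:
$$H_i^i\Lambda_{ij}=\Lambda_{ji}^TH_i^j,\qquad H_j^i\Lambda_{ij}=\Lambda_{ji}^TH_j^j.$$
For matrices, these equations imply $(1-\gamma)\|\Lambda_{ij}\|\le\gamma\|\Lambda_{ji}\|$ and the same with $i,j$ exchanged. So this linear system is injective at every point and has a smooth left inverse. Therefore $\Lambda_{ij}=0$ as a distribution.

Let $\partial,\partial'$ be coordinate derivatives on $\partial S_i,\partial S_j$, where $i\ne j$. We have shown that $\partial a$ takes values in $T_i$, and $T_i$ does not depend on $\sigma_j$. So $\partial'\partial a$ takes values in $T_i$, and by symmetry in $T_j$. Since $T_i\cap T_j=\{0\}$, it vanishes. On a product of connected manifolds this gives additivity. ∎

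In the next two lemmas, $\sigma$ is uniform on $\Sigma$, $\alpha$ is any random vector coupled with $\sigma$, and $\beta=R(\sigma)-\alpha$. Primes denote an independent copy.

**Lemma 3.** *If $\alpha+\beta'\in M$ almost surely, then $\alpha=R_I(\sigma_I)+c$ almost surely, for some fixed $I$ and $c$.*

*Proof.* We first show that $\alpha$ is a Lipschitz function of $\sigma$. Since $M$ is compact, $\alpha+\beta'\in M$ holds for any two points in the support of $(\sigma,\alpha)$. That support is therefore compact, and it projects onto $\Sigma$.

Apply (4) to the points $\alpha'+\beta$ and $\alpha+\beta'$ of $M$, and add the results:
$$|\alpha-\alpha'|^2+|\beta-\beta'|^2\le C\,\xi(\sigma)\cdot(R(\sigma)-R(\sigma'))\le C|\sigma-\sigma'|^2.$$
The last step holds because $\xi$ is normal to $R(\Sigma)$. This proves the Lipschitz property.

We next separate the blocks. Since $R(\sigma)+\alpha(\sigma')-\alpha(\sigma)\in M$, inequality (3) gives $N_k\cdot\mathrm d\alpha=0$ wherever $\alpha$ is differentiable. By Lemma 2, $\alpha=\sum_i\alpha_i(\sigma_i)$ with each $\alpha_i$ Lipschitz. Put $\beta_i=R_i-\alpha_i$.

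For $z,z'\in\partial S_i$ and $J=[n]\setminus\{i\}$, the point $\alpha_i(z)+\beta_i(z')+R_J(\tau)$ lies in $M$ for every $\tau\in\Sigma_J$. Lemma 1(i) gives
$$\alpha_i(z)+\beta_i(z')\in M_i.\tag{7}$$

Now fix $i$ and write $d=d_i$. For $z$ in a set of full measure, the spaces $U(z)=\operatorname{range}\mathrm d\alpha_i(z)$ and $V(z)=\operatorname{range}\mathrm d\beta_i(z)$ are defined and have sum $T_i(z)$. We use them only at such points.

Given $z_0\in\partial S_i$, extend $M_i$ slightly past its boundary and write it near $R_i(z_0)$ as the zero set of a submersion $F$. Apply $F$ to (7), differentiate in $z$, and then differentiate in $z'$. For $z,z'$ near $z_0$ this gives
$$\nabla^2F\big(\alpha_i(z)+\beta_i(z')\big)[U(z),V(z')]=0.$$

We claim that $\dim U(z)+\dim V(z')\le d-1$ for $z,z'$ close enough to $z_0$. Otherwise, passing to limits gives subspaces $U,V\subset T_i(z_0)$ that have a common nonzero vector $\nabla R_i\,w$ and satisfy $\nabla^2F[U,V]=0$. But the Curvature Assumption gives
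$$\nabla^2F[\nabla R_i\,w,\nabla R_i\,w]=-\nabla F\,\nabla^2R_i[w,w]\ne0.$$
This proves the claim. It follows that $U(z)\oplus V(z)=T_i(z)$, and that $\dim U$ is locally constant, hence equal to a constant $q$. Thus $\mathrm d\alpha_i=\nabla R_i\circ\Lambda$ almost everywhere, where $\Lambda$ is a projection of rank $q$.

It remains to exclude $0<q<d-1$. Let $P$ be the coordinate projection onto block $i$, and put $w_\lambda=P(\lambda\alpha_i+\beta_i)$. The signed volume enclosed by $w_\lambda$ is
$$v(\lambda)=\frac1d\int_{\partial S_i}\det(w_\lambda,\partial_1w_\lambda,\dots,\partial_{d-1}w_\lambda).$$
Let $A=\int\det(P\alpha_i,\partial_1w_1,\dots,\partial_{d-1}w_1)$, and define $B$ in the same way with $P\beta_i$. Since $\det(\lambda\Lambda+\mathrm{Id}-\Lambda)=\lambda^q$,
$$v(\lambda)=(A\lambda^{q+1}+B\lambda^q)/d.$$
Stokes' theorem gives the first variation formula, which extends to Lipschitz maps by smoothing:
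$$v'(\lambda)=\int\det(P\alpha_i,\partial_1w_\lambda,\dots,\partial_{d-1}w_\lambda)=A\lambda^q.$$
If $0<q<d-1$, comparing coefficients gives $A=B=0$. This contradicts $v(1)=\int_{S_i}\det\nabla(PR_i)>0$.

So for each $i$, either $\alpha_i$ or $\beta_i$ is constant. Take $I$ to be the set of $i$ with $\beta_i$ constant. ∎

**Lemma 4.** *There is $C$ such that every coupling $(\sigma,\alpha)$ admits $I$ and $c$ with*
$$\mathbb E|\alpha-R_I(\sigma_I)-c|_\wedge\le C\,\mathbb E\rho(\alpha+\beta',M).$$

*Proof.* Let $m$ be the expectation on the right. Let $\zeta$ be the infimum of the left side over $I$ and $c$. Lemma 3 covers $m=0$. If the lemma fails, there is a sequence of couplings with $m/\zeta\to0$. We suppress its index and pass to subsequences freely.

*Compactness.* Translating $\alpha$ changes neither $m$ nor $\zeta$. By Fubini's theorem we can translate so that $\mathbb E\rho(\alpha,M)\le m\to0$. The couplings are then tight, and every weak limit satisfies the hypothesis of Lemma 3. Hence $\zeta\to0$. After another translation we have, for a fixed $I$,
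$$\alpha=R_I(\sigma_I)+e,\qquad\beta=R_J(\sigma_J)-e,\qquad\mathbb E|e|_\wedge\le2\zeta.$$

*Truncation.* Apply Lemma 1(i) to $\alpha$ and to $\beta$, and then use (5). Writing $\mathbb E'$ for the expectation over the primed copy, we get
$$|e|_\wedge\le C_1\zeta+Z,\qquad Z=C\,\mathbb E'\big[\rho(\alpha+\beta',M)+\rho(\alpha'+\beta,M)\big].$$
Here $\mathbb EZ=o(\zeta)$. Once $2C_1\zeta<1$, we have $|e|_\wedge\le2Z$ on the event $|e|>2C_1\zeta$. Replacing $e$ by zero on that event therefore changes all the expectations above by $o(\zeta)$.

So we may write $e=\zeta a$, with $|a|\le2C_1$ and $\inf_c\mathbb E|a-c|\ge1-o(1)$. Now
$$\alpha+\beta'=R(\sigma_I,\sigma_J')+\zeta(a-a').$$
By (3), the positive part of $N_k(\sigma_I,\sigma'_J)\cdot(a-a')$ has mean $o(1)$. Taking a weak limit gives a coupling $(\sigma,a)$ in which $a$ is bounded and not almost surely constant, and
$$N_k(\sigma_I,\sigma_J')\cdot(a-a')\le0\quad\text{almost surely, for all }k.\tag{8}$$

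*The conditional mean is constant.* Put $\bar a(\sigma)=\mathbb E[a|\sigma]$. Inequality (8) holds for $\bar a(\sigma)-\bar a(\sigma')$ at almost every pair. By averaging, it holds at every pair of Lebesgue points.

In particular, if two Lebesgue points $\sigma,\tilde\sigma$ differ only in block $i$, then
$$\pm N_k(\sigma)\cdot\big(\bar a(\tilde\sigma)-\bar a(\sigma)\big)\le0,\tag{9}$$
with sign $+$ for $i\in J$ and $-$ for $i\in I$.

Take $\tilde\sigma$ to be the image of $\sigma$ under the time-$\lambda$ flow of a smooth vector field on $\partial S_i$. Divide by $|\lambda|$ and let $\lambda\to0$ from both sides. This gives $N_k\cdot\mathrm d\bar a=0$ in distributions, so $\bar a=\sum_ia_i(\sigma_i)$ by Lemma 2.

The difference in (9) now depends only on $(\sigma_i,\tilde\sigma_i)$. For almost every such pair, continuity of $N_k$ extends (9) to all values of the other blocks. Lemma 1(ii) gives $a_i(\tilde\sigma_i)-a_i(\sigma_i)\in E_i(\sigma_i)$.

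Thus, for almost every pair $z,z'$, the vector $a_i(z)-a_i(z')$ lies in $E_i(\sigma_i)$ for almost every $\sigma_i$, and so for every $\sigma_i$. It vanishes by Lemma 1(iii). Therefore $\bar a$ equals a constant $c$.

*Contradiction.* Condition (8) on $(\sigma,a,\sigma')$. Almost surely, $N_k(\sigma_I,\tau)\cdot(a-c)\le0$ for all $\tau\in\Sigma_J$. Lemma 1(ii) gives $a-c\in E_I(\sigma_I)$. Conditioning on $(\sigma,\sigma',a')$ gives $c-a'\in E_J(\sigma_J')$ in the same way. Since $E_I\cap E_J=\{0\}$, we get $a=c$ almost surely, a contradiction. ∎

*Completion of the proof of Theorem 1.* Put $F_j(s,s')=\rho(t_j(s)+t_{-j}(s'),M)$. Let $s^*\in S$ be a random point coupled with a uniform $\sigma\in\Sigma$, and set
$$\eta=\mathbb E|s^*-\sigma|+\mathbb E|t(s^*)-R(s^*)|_\wedge+\max_j\mathbb EF_j(s^*,s^{*\prime}).$$
Lemma 4 with $\alpha=t_j(s^*)$ gives $I=I_j$ and $c=c_j$ such that
$$\mathbb E|t_j(s^*)-R_I(\sigma_I)-c|_\wedge+\mathbb E|t_{-j}(s^*)-R_J(\sigma_J)+c|_\wedge\le C\eta.$$
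For every fixed $s\in S$, Lemma 1(i) now yields
$$\rho(t_j(s)-c,M_I)\le C\big(\eta+\mathbb EF_j(s,s^*)\big),\qquad\rho(t_{-j}(s)+c,M_J)\le C\big(\eta+\mathbb EF_j(s^*,s)\big).$$
Let $\hat s_j$ be a measurable choice of a minimizer of $|R_I(z)-(t_j-c)|$ over $z\in S_I$. It depends only on $y_j$. By (5),
$$e_j(s)\le C\big(\eta+|t(s)-R(s)|_\wedge+\mathbb EF_j(s,s^*)+\mathbb EF_j(s^*,s)\big).\tag{10}$$

For (a), take $s^*=\sigma$. Since $F_j\le\delta$ everywhere, (10) gives $e_j\le C\delta$.

For (b), we use a comparison between two probability measures $P,Q$. For $0\le G\le1$, the triangle inequality in $L^2$ gives
$$\mathbb E_QG\le2\,\mathbb E_PG+2\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le2\,\mathbb E_PG+2\,\mathrm{KL}(P\|Q).$$
Apply this to the law of $(y_j,y_{-j})$ and the product of its two marginals. For independent $s,s'$ drawn under $u_0$, it gives $\mathbb EF_j(s,s')^2\le2\varepsilon$.

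Take $s_i^*=\sigma_i-\lambda\theta_i\nu_i(\sigma_i)$, with $\theta$ independent of $\sigma$ and uniform on $[0,1]^n$. For small $\lambda$, the density of $s^*$ is at most $C\lambda^{-n}p(\cdot|u_0)$. Hence $\eta\le C(\lambda+\lambda^{-n}\sqrt\varepsilon)$, and (10) gives
$$\mathbb E\,e_j(s)^2\le C(\lambda^2+\lambda^{-2n}\varepsilon).$$
For small $\varepsilon>0$, choose $\lambda=\varepsilon^{1/(2n+2)}$. For $\varepsilon=0$, let $\lambda\to0$ along a sequence with fixed sets $I_j$, and take limits of the decoders and the vectors $c_j$.

We still have to check that the $I_j$ form a partition. Let $m_i$ count the sets containing $i$. Summing the score bounds shows that $\sum_i(m_i-1)R_i(s_i)$ is close to a constant, uniformly in (a) and in probability in (b). There are finitely many possible vectors $(m_i)$, and this function is nonconstant unless every $m_i=1$. So the sets form a partition when the loss is below a fixed threshold. Above any fixed threshold both bounds are trivial, because $e_j$ is bounded.

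For (c), we have $\delta=0$, so the decoders are exact. Suppose $s$ and $s'$ agree on $I_j$. Because the range is a product, $(y_j(s'),y_{-j}(s))=y(s'')$ for some $s''$. Decoding gives $s''=s$, so $y_j(s')=y_j(s)$. Thus $y_j$ is an injective function of $s_{I_j}$. No $I_j$ is empty, so each of the $n$ sets is a singleton. ∎

## 3. Proposed Methodology

**Contrastive Objective.** Suppose that $f$ is injective and each $u_l$ has positive probability. Logistic regression between true and shuffled pairs $(x,u)$ has the bounded optimum $r^*=\log\big(p(s|u)/p(s)\big)$ [3]. Its differences across $u$ are the entries of $R$. Hence $\sup|t-R|\le2\sqrt D\sup|r-r^*|$, which controls the first term of $\delta$. The swap term depends only on the learned scores.

The excess logistic risk is the mean Bregman divergence of $z\mapsto\log(1+e^z)$ between $r$ and $r^*$. Since $r^*$ is bounded, this divergence is at least $c|r-r^*|_\wedge^2$. The densities $p(\cdot|u_l)$ are comparable to one another. It follows that $\varepsilon\le C\mathcal L$, where
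$$\mathcal L=\text{excess logistic risk}+\sum_j\mathrm{MI}(y_j;y_{-j}\mid u=u_0).$$
Part (b) therefore bounds the mean squared recovery error by $C\mathcal L^{1/(n+1)}$ for any encoder architecture. When the sources are conditionally independent, the true demixing map attains $\mathcal L=0$, with $b(x)=r^*(x,u_0)$.

**Independence Penalty.** The algorithm of [1] uses pairwise HSIC pooled over all auxiliary values, and our theorem does not cover that penalty. Ours compares each feature with all the others within one environment. Part (a) needs only the swap term, so it also applies to dependent sources.

**Collapsed Features.** If $I_j$ is empty, the theorem says that $t_j$ is nearly constant. Suppose $K=n$ and the scores stay a fixed distance from the constants. Then a small enough loss forces exactly one source per feature.

## 4. Examples and Results

The results in this section are mathematical. We report no experiments.

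**Gaussian Sources.** Let the sources be isotropic Gaussians truncated to unit balls, with means and variances depending on $u$. Up to constants,
$$R_i(s_i)=A_is_i+\tfrac12b_i|s_i|^2.$$
Put $A=[A_1\cdots A_n]$ and $B=[b_1\cdots b_n]$. Both assumptions hold if
$$A\text{ is invertible},\qquad b_i\notin\operatorname{range}A_i\ \text{ for all }i,\qquad\|A^{-1}B\|\le\min\big(\tfrac14,\tfrac1{2\sqrt n}\big).$$
Indeed, with $W=A^{-1}$, both norms in the Modulation Assumption are at most $\|A^{-1}B\|$. Failure of the Curvature Assumption would give $b_i=A_iw+b_i(\sigma\cdot w)$, which forces both $\sigma\cdot w=1$ and $w=0$.

For equal dimensions this family has $n(d+1)<2nd$ sufficient statistics. It therefore violates the separability assumption of [1] for every number of auxiliary values.

**General Energies.** Suppose that $\nabla R(0)$ is invertible and $\nabla^2R_i(0)[z,z]\notin E_i(0)$ for all $i$ and $z\ne0$. The theorem then applies whenever the sources range over balls of a small enough common radius $\varrho$ about the origin. After rescaling to unit balls, both norms in the Modulation Assumption are $O(\varrho)$.

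For equal dimensions, these conditions hold for almost every choice of the two derivatives at $0$. Each direction $z$ imposes $D-d\ge d$ equations, while the directions form a set of dimension $d-1$.

**Ablations.** The next result shows which parts of Theorem 1 cannot be improved.

**Proposition 2.**

1. *With at most $D$ auxiliary values, every smooth model with independent sources and positive densities has an encoder with $\delta=\varepsilon=0$ that does not identify the sources.*
2. *The bound $C\delta$ cannot be replaced by $o(\delta)$.*
3. *The swap term cannot be omitted, even for smooth invertible encoders.*
4. *The Curvature Assumption cannot be omitted from part (a).*

*Proof.* Take $f=\mathrm{id}$ throughout.

(1) We use a measure-preserving construction in the style of [2]. The map $R$ now has fewer than $D$ components. Near an interior point of maximal rank, there are coordinates in which $R$ does not depend on the last coordinate.

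In a small coordinate box, reverse each segment in that direction by sending the conditional quantile $q$ to $1-q$. Extend by the identity to a Borel bijection $T$ of $S$. It preserves both $R$ and $p(\cdot|u_0)$. The features $y_i=T(s)_i$ with scores $R_i(y_i)$ therefore have $\delta=\varepsilon=0$.

Since $T$ is the identity outside a small box, an exact decoder for $s_i$ would have to use $y_i$ and be the identity almost everywhere. But $T$ moves almost every point of the box.

(2) Quantize each source on a grid of side $\lambda$, and evaluate $R_i$ at one point of each cell. The range is a product and $\delta\le C\lambda$. Every decoder has worst-case error at least $c\lambda$.

(3) Let the features be the blocks of $OR(s)$, for an orthogonal matrix $O$. Linear scores give $t=R$. If $y_1$ depends only on $s_i$, then the first block of rows of $O$ annihilates $E_j$ for all $j\ne i$. For almost every $O$, this fails for every $i$.

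(4) Take $R=\mathrm{id}$, up to a constant, on unit balls. Let $G$ be a finite $\lambda$-net of $\frac12S_1$. We construct a Borel surjection $s_1\mapsto(a,b)\in G\times G$ with $|a+b-s_1|\le C\lambda$. Reserve disjoint small balls near the sums $a+b$, one for each pair. Elsewhere take $a=b$ near $s_1/2$.

The features $a,(b,s_2),s_3,\dots,s_n$ have a product range, and linear scores give $\delta\le C\lambda$. Given any single feature, $s_1$ still ranges over a set of diameter at least $1-O(\lambda)$. ∎

## 5. Conclusion

For bounded multivariate sources satisfying two explicit conditions, $nd+1$ auxiliary values give stable recovery under arbitrary measurable mixing and encoding. The number of values and the rate in the uniform loss are optimal. The constant $C$ comes from a compactness argument and is not explicit. We do not know the best exponent for the mean loss, or whether the Modulation Assumption can be weakened to the requirement that $R$ is an embedding.
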